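\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mybox}[1]{\begin{center}\framebox{\parbox{6in}{#1}}\end{center}}

\begin{document}
\title{Capacity of Asynchronous Byzantine Consensus\\ in Well-Connected Point-to-Point Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the capacity of asynchronous Byzantine consensus for any $f\ge1$ faults, any $n\ge3f+1$ nodes and arbitrary link capacities, provided that every ordered pair of nodes is joined by a link or by $2f+1$ disjoint paths. Throughput is the number of bits agreed upon per unit of expected time for which the busiest link is occupied. It is taken in the limit of long inputs, with a logarithmic header charged to each message.

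If a vanishing probability of error is allowed, the capacity equals the bound $I^*$ that Liang and Vaidya proved for synchronous networks. If no error is allowed, the capacity is $\min\{I^*,U^*\}$, where $U^*$ is the smallest two-way cut that remains after $2f$ nodes are deleted. Asynchrony therefore costs nothing in complete networks with equal links, but it can cost error-free algorithms an unbounded factor on four nodes. We obtain corresponding formulas for randomized reliable broadcast.
\end{abstract}

\section{Introduction}

Liang and Vaidya \cite{LV11} asked how fast a network with capacity-limited links can reach Byzantine consensus. For synchronous networks they proved an upper bound $I^*$ and attained it in complete 4-node networks. For synchronous broadcast they later achieved one third of the capacity in general networks \cite{LV12}. Both algorithms depend on synchrony: a missing packet exposes a fault, and all fault-free nodes take part in every diagnosis. In this report we remove synchrony and determine the \textbf{capacity} exactly, for any number of nodes and faults.

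There are $n$ nodes, of which at most $f$ are \emph{faulty}, where $f\ge1$ and $n\ge3f+1$. Each node has an $L$-bit input. Consensus requires:
\begin{itemize}
\item \emph{Termination}: each fault-free node decides an $L$-bit value.
\item \emph{Consistency}: no two fault-free nodes decide differently.
\item \emph{Validity}: if all fault-free nodes have input $x$, none of them decides another value.
\end{itemize}

\subsection{Models}

\subsubsection{Network Model}
The network $G$ has node set $V=\{1,\dots,n\}$ and is known to all nodes. The directed link $(i,j)$ has capacity $c_{ij}\ge0$ bits per unit time, and capacity $0$ means that the link is absent. A recipient knows on which link a message arrived. Write $c(A,B)=\sum_{i\in A,j\in B}c_{ij}$.

We call $G$ \emph{well connected} if, for all $i\ne j$, either $c_{ij}>0$ or there are $2f+1$ internally disjoint directed paths from $i$ to $j$. Complete networks are well connected.

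The network is asynchronous. A node takes one step at the start and one step whenever a message is delivered to it. In a step it may toss finitely many coins, send messages and decide. It may go on answering messages after it has decided.

\subsubsection{Adversary Model}
The adversary is computationally unbounded and sees everything except future coin tosses. It may corrupt up to $f$ nodes, at times of its choice, and then controls them. A node that is never corrupted is \emph{fault-free}. The adversary also chooses the order of deliveries, but it must eventually deliver every message between fault-free nodes.

\subsection{Capacity of Consensus}

Asynchronous consensus needs randomization \cite{FLP}. An algorithm, specified for every $L$, is \emph{error-free} if consistency and validity hold in every execution and termination holds with probability 1. It has \emph{vanishing error} if, for all inputs and adversaries, the three properties hold with probability at least $1-\delta_L$, where $\delta_L\to0$ as $L\to\infty$.

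Elapsed time is controlled by the adversary, so we measure the time for which the links are busy. A message of $b$ bits is \emph{charged} $b+\lceil\log_2L\rceil$ bits. The second term is a header. Only the upper bounds need it: it stops an algorithm from carrying data in the order and boundaries of very short messages.

The \emph{load} of an execution is the least $t$ such that, for every fault-free $i$ and every $j$, the messages ever sent on $(i,j)$ have total charge at most $tc_{ij}$. This is the constraint that \cite{LV11} places on a synchronous execution of duration $t$. Let $t(L)$ be the supremum of the expected load over all inputs and adversaries. The \emph{throughput} of the algorithm is $\liminf_{L\to\infty}L/t(L)$.

\mybox{The \textbf{error-free capacity} $C_0(G)$ is the supremum of the throughputs of error-free algorithms. The \textbf{vanishing-error capacity} $C_\varepsilon(G)$ is the supremum for algorithms with vanishing error. A capacity is $0$ if there is no such algorithm.}

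Two cuts determine these capacities:
\begin{align}
I^*&=\min\{\,c(Q\setminus A,A):\ A\subset Q\subseteq V,\ |Q|=n-f,\ 1\le|A|\le f\,\},\\
U^*&=\min\{\,c(A,B)+c(B,A):\ A,B\subseteq V\text{ disjoint and nonempty},\ |A\cup B|=n-2f\,\}.
\end{align}
The first is the synchronous upper bound of \cite{LV11}.

\begin{theorem}\label{thm:main}
For every well-connected network $G$,
\[
C_0(G)=\min\{I^*,U^*\}\qquad\text{and}\qquad C_\varepsilon(G)=I^*.
\]
In every other network, these expressions are upper bounds.
\end{theorem}

\begin{corollary}\label{cor}\mbox{}
\begin{enumerate}
\item In the complete network with unit capacities, $C_0=C_\varepsilon=I^*=n-f-1$.
\item In a complete network with $n=4$ and $f=1$, $C_0=\min\{I^*,\min_{i\ne j}(c_{ij}+c_{ji})\}$. The ratio of the synchronous capacity $I^*$ to $C_0$ is unbounded over these networks.
\item The formula for $C_0$ holds, with no connectivity assumption, in every network in which $c_{ij}>0$ implies $c_{ji}>0$.
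\end{enumerate}
\end{corollary}

\begin{proof}
In the first case $I^*=n-f-1$ and $U^*=2(n-2f-1)\ge I^*$.

In the second case $n-2f=2$, which gives the formula. If $c_{12}=c_{21}=\eta<1$ and all other capacities are 1, then $I^*=1+\eta$ and $C_0=2\eta$.

In the third case suppose that $G$ is not well connected. By Menger's theorem, two nodes are separated by at most $2f$ others. Any $n-2f$ nodes that include these two and avoid the separator show that $U^*=0$.
\end{proof}

So in a complete network with equal links, an error-free asynchronous algorithm can approach the best throughput of any synchronous one. These results concern a fixed network and $L\to\infty$. Our algorithms need very long inputs, and we do not try to make their latency or local computation small.

\subsection{Earlier Work}

Work on asynchronous agreement for long values has mostly counted the total number of bits sent in a complete network. Error-free algorithms with $O(nL)$ bits for large $L$ are known \cite{Nayak,MEW,Chen}. The usual method sends a symbol of a code of dimension at most $n-2f$ on each link. With unit capacities this limits the throughput to $n-2f$, about half the capacity when $n=3f+1$ is large.

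For reliable broadcast with cryptographic hashes, Locher \cite{Locher} reduced the total to about $2nL$, and Locher and Shoup \cite{LS} reduced it to about $\frac32nL$. For $n=3f+1$, the first part of Corollary~\ref{cor} approaches that total for consensus, without cryptography or error. We know of no earlier determination of asynchronous consensus capacity with unequal links.

A two-way cut like $U^*$, with $f$ nodes deleted in place of $2f$, appears in the synchronous bound of \cite{LV12}. The link between agreement and equality testing is developed in \cite{LVeq,LV12}, and Alon, Efremenko and Sudakov \cite{AES} gave nonlinear equality tests for graphs. Our test for a single graph (Lemma~\ref{lem:eq}) restates a construction of Vrana and Christandl \cite{VC}. The polytope codes of \cite{KTT} use a related second-moment argument against Byzantine nodes.

We also borrow generic linear network codes \cite{LYC}, the idea of a synchronizer \cite{Awerbuch}, dispute control \cite{BH}, and the idea of shunning a node that owes an explanation \cite{ADH}. Network coding is known to attain the minimum cut of whatever transmission schedule occurs \cite{HKM}. Our task is to keep that cut large, within the link budgets, when an adversary makes the schedule.

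\section{Upper Bounds}\label{sec:upper}

In this section $G$ is any network. Fix a set $\mathcal E$ of links, of total capacity $c(\mathcal E)$. The \emph{$\mathcal E$-record} of an execution lists, in order, the deliveries between fault-free nodes. It gives the link of each delivery, and also the content if the link is in $\mathcal E$.

\begin{lemma}\label{lem:count}
For fixed $\tau>0$, the executions of load at most $\tau L$ have at most $2^{\tau c(\mathcal E)L+o(L)}$ different $\mathcal E$-records.
\end{lemma}

\begin{proof}
Because of the headers, a record has at most $m=O(L/\log L)$ entries. There are $2^{O(m)}$ choices for the sequence of links, and at most $\binom{O(L)+m}{m}=2^{o(L)}$ choices for the lengths of the listed contents. These contents have at most $\tau c(\mathcal E)L$ bits in all.
\end{proof}

The next theorem adapts the argument of \cite{LV11} to our model.

\begin{theorem}\label{thm:upI}
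$C_0(G)\le C_\varepsilon(G)\le I^*$.
\end{theorem}

\begin{proof}
The first inequality is immediate. For the second, take an algorithm with vanishing error. Let $Q$ and $A$ attain $I^*$, put $F=V\setminus Q$, and fix $i\in A$ and $j\in Q\setminus A$. Give the nodes of $Q\setminus A$ input $x$, and consider two scenarios.
\begin{enumerate}
\item The nodes of $F$ are faulty and silent. The nodes of $A$ have input $0^L$. Messages within $Q$ are delivered in the order in which they were sent.
\item The nodes of $A$ are faulty, but they run the algorithm with input $0^L$. The nodes of $F$ are fault-free with input $x$. Messages within $Q$ are delivered as before. Those to and from $F$ are held for $m$ deliveries, or until nothing else is pending.
\end{enumerate}
While $F$ is held, the view of $j$ has the same distribution in both scenarios. Apply validity in the second and let $m\to\infty$. It follows that in the first, $j$ decides a value other than $x$ with probability at most $\delta_L$. By termination and consistency, $i$ then decides $x$ in the first scenario with probability at least $1-2\delta_L$.

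Let $\mathcal E$ consist of the links from $Q\setminus A$ to $A$. Once the coins of $A$ are fixed, the $\mathcal E$-record of the first scenario determines every step of $A$, and hence the decision of $i$. Choose $x$ uniformly, and let $\tau I^*<1$. By Lemma~\ref{lem:count}, the probability that $i$ decides $x$ and the load is at most $\tau L$ is at most $2^{\tau I^*L+o(L)-L}$, which tends to $0$. Hence $t(L)\ge(1-o(1))\tau L$ for every such $\tau$, and the throughput is at most $I^*$.
\end{proof}

\begin{theorem}\label{thm:upU}
$C_0(G)\le U^*$.
\end{theorem}

\begin{proof}
Suppose that an error-free algorithm has throughput above $U^*$. Then for some $\tau$ with $\tau U^*<1$ we have $t(L)\le\tau L$ for all large $L$. Let $A$ and $B$ attain $U^*$, and let $\mathcal E$ consist of the links between them, in both directions. Split the other $2f$ nodes into sets $F$ and $T$ of size $f$.

Let $T$ be faulty and silent, and give all other nodes input $x$. With positive probability they all decide $x$ and the load is at most $\tau L$. Fix such an execution $E_x$ for each $x$. It is finite. For large $L$, Lemma~\ref{lem:count} gives $x\ne y$ such that $E_x$ and $E_y$ have the same $\mathcal E$-record.

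Now let $F$ be faulty, and let $T$ be fault-free with all its traffic delayed. Give $A$ its inputs and coins from $E_x$, and give $B$ its inputs and coins from $E_y$. Go through the common record in order. Make each delivery to $A$ as in $E_x$ and each delivery to $B$ as in $E_y$.

By induction along the record, $A$ behaves as in $E_x$, $B$ behaves as in $E_y$, and each required message is available:
\begin{itemize}
\item A message from $F$ is supplied by the adversary.
\item A message within $A$, or within $B$, has already been sent.
\item A message between $A$ and $B$ has already been sent in the execution that its sender follows, and its content is the same in both executions.
\end{itemize}
So $A$ decides $x$ and $B$ decides $y$. The delayed messages are released afterwards. This execution violates consistency.
\end{proof}

\section{Error-Free Capacity of Well-Connected Networks}\label{sec:alg}

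We now construct error-free algorithms whose throughput approaches $R=\min\{I^*,U^*\}$. We may assume that $R>0$ and that the capacities are integers. To arrange the latter, replace $c_{ij}$ by $\lfloor mc_{ij}\rfloor$, divide the resulting throughput by $m$, and let $m\to\infty$.

As in \cite{LV11}, the input is divided into \emph{generations}. A node starts as a \emph{source}, which uses its own input. If its input is found to differ from the agreed value, it becomes a \emph{receiver} and must learn the later generations from the others. There are three obstacles.
\begin{enumerate}
\item The same bits must both deliver a value and check it. The check must work in every set of $n-2f$ nodes, since $f$ nodes may be slow while $f$ others lie (Section~\ref{sec:code}).
\item Receivers must relay data without knowing who is slow. A relay that sends too early wastes its links, and one that waits too long may wait forever (Section~\ref{sec:diss}).
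\item Only a bounded number of generations may need an expensive diagnosis, although silence never proves that a node is faulty (Section~\ref{sec:diag}).
\end{enumerate}

\subsection{The Board}

Control information is written on a shared \emph{board}, which is assembled from standard tools.

\begin{lemma}\label{lem:board}
Let $G$ be well connected. Fix $\sigma$ slots of total length $\Lambda$ bits, each owned by a node. There is an algorithm in which a node may submit one \emph{post} in each of its slots, at any time, such that:
\begin{enumerate}
\item In every execution, the fault-free nodes hold growing prefixes of one sequence of posts, the board. A post in a slot of a fault-free node was previously submitted by that node.
\item With probability 1, every post submitted by a fault-free node appears, and every fault-free node eventually holds the whole board.
\item The expected total charge to fault-free nodes is at most $\kappa\Lambda+O(\log L)$. Here $\kappa$ depends only on $G$, and the implied constant depends only on $G$ and $\sigma$.
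\end{enumerate}
\end{lemma}

\begin{proof}
Simulate an absent link by sending along $2f+1$ disjoint paths and accepting a message on $f+1$ equal copies \cite{Dolev}.

For $f<n/3$, Bracha \cite{Bracha} gives two algorithms. The first is a deterministic reliable broadcast that sends a bounded number of copies of the value: a fault-free sender's value reaches all fault-free nodes, and if one fault-free node receives a value, they all receive the same value. The second is an error-free binary consensus whose number of iterations has a geometric tail, with constants depending on $n$.

We end each binary consensus with the usual closing exchange. A node announces its decision, repeats an announcement heard from $f+1$ nodes, and returns on hearing $2f+1$. Thus when one fault-free node returns, all do.

Each post is reliably broadcast, and posts are ordered in stages by the common-subset method of \cite{BKR}. In a stage, each node reliably broadcasts the slot name of a received post that is not yet on the board, as soon as it has one. There is one binary consensus for each node $j$. A node votes 1 in it after receiving $j$'s nomination and the nominated new post. Once $n-f$ instances have returned 1, it votes 0 wherever it has not voted. When all instances have returned, it waits for the posts of the instances that returned 1 and appends them in a fixed order.

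If a fault-free node has received a post that is not on the board, then all fault-free nodes nominate. The stage then ends with probability 1 and adds at least one post. So there are at most $\sigma$ stages, and parts 1 and 2 follow.

To bound the cost, a node echoes or relays at most one message, of the permitted length, for each role in the protocol. It handles the messages of a consensus iteration only after reaching that iteration itself. This does not block progress: all fault-free nodes keep iterating until one returns, and after that the closing exchange suffices. So each post is copied a bounded number of times, and the remaining traffic has bounded expected length and a bounded expected number of messages. This gives part 3.
\end{proof}

A fault-free node queues its posts and submits each one after the previous one has appeared. Some posts will have validity conditions, which are evaluated on the preceding part of the board. Invalid posts are ignored, as is a second post by the same node for the same purpose.

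\subsection{Coded Packets}\label{sec:code}

We begin with an equality test for one graph. We use the following integer form \cite[Theorem 3]{VC} of a theorem of Lov\'asz, Saks and Schrijver \cite{LSS}.

\begin{quote}
If a multigraph has $m$ edges and edge connectivity $\lambda\ge1$, there is an integer $(m-\lambda)\times m$ matrix $S$, with columns indexed by the edges, such that any $m-\lambda$ columns are independent and the columns of two edges with no common endpoint are orthogonal.
\end{quote}

\begin{lemma}\label{lem:eq}
Fix a multigraph $H$ with edge connectivity at least $D\ge1$. For every $d$ there are functions $\phi_e$, one for each edge $e$, and a function $h$, all defined on strings of $Dd^2$ bits, with the following properties. Each $\phi_e$ outputs $d^2+O(d)$ bits, and $h$ outputs $O(d)$ bits. If the vertices hold strings $X_i$ such that all $h(X_i)$ are equal and $\phi_e(X_i)=\phi_e(X_j)$ for every edge $e=ij$, then all $X_i$ are equal.
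\end{lemma}

\begin{proof}
Take $\lambda$ and $S$ as above. Let the columns of an integer $m\times\lambda$ matrix $P$ be a basis of $\ker S$, and let $P_e$ be row $e$ of $P$. A vector of $\ker S$ with $\lambda$ zero coordinates is zero, so any $\lambda$ rows of $P$ are independent.

Write a string as a $\lambda\times d$ matrix $X$ of $d$-bit integers, padding with zero rows. Put $\phi_e(X)=P_eX$ and $h(X)=XX^{\mathsf T}$. These have the stated lengths.

Suppose that the hypotheses hold, and let $\Sigma$ be the common value of $h$. Let $Y$ be the matrix whose row $e$ is $P_eX_i$, for either endpoint $i$ of $e$. The matrices $YY^{\mathsf T}$ and $P\Sigma P^{\mathsf T}$ agree in position $(e,e')$ whenever $e$ and $e'$ share an endpoint. The matrix $S^{\mathsf T}S$ vanishes in all other positions. Hence
\[
\|SY\|^2=\operatorname{tr}(S^{\mathsf T}S\,YY^{\mathsf T})=\operatorname{tr}(S^{\mathsf T}S\,P\Sigma P^{\mathsf T})=0 .
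\]
So $Y=PX$ for some real matrix $X$. Each vertex $i$ has at least $\lambda$ edges $e$, and $P_e(X_i-X)=0$ for each of them. Therefore $X_i=X$.
\end{proof}

\paragraph{Parameters.}
Let $H_1,\dots,H_M$ be the sets of $n-2f$ nodes. Fix integers $N>n$ and $K,J\ge1$, and put $D=(N-n)R$. Let $d$ be the least integer with $JK^MDd^2\ge L$, and put $w=d^2$ and $\F=GF(2^w)$. Only $d$ and $w$ grow with $L$. Constants in $O(\cdot)$ may depend on all the other parameters.

The input is padded with zeros and divided into $J$ generations. A generation is an \emph{array} $x$ of blocks $x^b\in\F^D$, indexed by $b\in\{1,\dots,K\}^M$. We set $x^b=0$ for all other $b\in\mathbb Z^M$.

Each generation is processed in \emph{phases} $b\in\{1,\dots,K+1\}^M$, taken in lexicographic order. A phase has $N$ \emph{rounds}, and a round has $c_{ij}$ \emph{packets} on each link $(i,j)$.

\paragraph{Contents.}
Regard the packets of one phase as the edges of an undirected multigraph on $V$. Its restriction to $H_k$ has edge connectivity at least $NU^*\ge D$. Let $\phi_{k,e}$ and $h_k$ be the functions that Lemma~\ref{lem:eq} gives for this restriction. Put $\phi_{k,e}=0$ if $e$ is not inside $H_k$.

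Every packet $p$ will be assigned a vector $a_p\in\F^D$ during the execution. If $p$ is edge $e$ of phase $b$, its content for the array $x$ is
\begin{equation}\label{eq:psi}
\psi_p(x)=\langle a_p,x^b\rangle\ \oplus\ \bigoplus_{k=1}^M\phi_{k,e}\bigl(x^{b-u_k}\bigr).
\end{equation}
Here $u_k$ is the $k$-th unit vector of $\mathbb Z^M$, and $\oplus$ is bitwise addition after padding with zeros to a common length $w+O(d)$. The first term delivers a new block. The remaining terms form the \emph{mask}, which depends only on earlier blocks.

The \emph{fingerprint} $h(x)$ is the list of all $h_k(x^b)$ with $1\le k\le M$ and $b\in\{1,\dots,K\}^M$. It has $O(d)$ bits.

The $M$ tests and the data occupy the same bits, yet each test still works. The argument resembles backward decoding \cite{WM}, with a different direction for each $H_k$.

\begin{theorem}[Correctness of the Check]\label{thm:check}
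Let the vectors $a_p$ be arbitrary. Suppose that the nodes $i\in H_k$ hold arrays $y_i$ with equal fingerprints, and that $\psi_p(y_i)=\psi_p(y_j)$ for every packet $p$ of the generation whose ends $i,j$ lie in $H_k$. Then these arrays are equal.
\end{theorem}

\begin{proof}
Suppose not. Among the indices $b$ at which the arrays are not all equal, take one with the largest coordinate $b_k$. Then $b'=b+u_k$ is a phase.

The indices $b'$ and $b'-u_l$, for $l\ne k$, have $k$-th coordinate $b_k+1$, so the arrays agree at these indices. Cancel the corresponding terms of \eqref{eq:psi} in phase $b'$. What remains is $\phi_{k,e}(y_i^b)=\phi_{k,e}(y_j^b)$ for every edge $e=ij$ inside $H_k$. By Lemma~\ref{lem:eq} the blocks $y_i^b$ are all equal, a contradiction.
\end{proof}

\subsection{Dissemination}\label{sec:diss}

The progress of every node, faulty or not, is defined as a function of the board. After each valid post, the rules below are applied one at a time, in a fixed order, until none applies. So all events are linearly ordered, and ``before'' refers to this order.

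Every node \emph{enters} generation 1 at the start, as a source. After it has finished generation $g<J$, it enters generation $g+1$ by a post \textsc{leave}$(g)$, described in Section~\ref{sec:diag}. In this post a source may \emph{resign}. It is then a receiver in all later generations.

The board \emph{commits} when $n-f$ nodes have finished generation $J$. If $f+1$ nodes resign before that, the board \emph{aborts}, and no further events occur.

The recipient $j$ of a packet $p$ \emph{acknowledges} it by posting \textsc{ack}$(p)$. This post is valid if $p$ has been issued and $j$ has entered the generation of $p$. In each phase, node $j$ has a growing subspace $W_j\subseteq\F^D$. For a source, $W_j=\F^D$. For a receiver, $W_j$ is the span of the vectors of the packets of that phase that $j$ has acknowledged.

On entering a generation, a node begins its first round. Two rules govern the rounds.
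\begin{description}
\item[Issuing.] When $j$ begins a round, its outgoing packets of that round are \emph{issued}, one by one. Packet $p$ gets as $a_p$ the first vector of $W_j$, in a fixed order, that avoids every subspace $Y\not\supseteq W_j$ spanned by a set of vectors issued earlier in the phase, by any nodes.
\item[Completion.] Node $j$ \emph{completes} its current round as soon as there is a set $Q\ni j$ of $n-f$ nodes, all of which have begun this round, such that every packet of this round with both ends in $Q$ has been acknowledged. It then immediately begins the next round. After the last round of the last phase it has \emph{finished} the generation.
\end{description}
The vector $a_p$ exists for large $L$, since it must avoid only a bounded number of proper subspaces of $W_j$. Different nodes may complete the same round with different sets $Q$. A slow node never skips a round.

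\begin{theorem}[Correctness of Dissemination]\label{thm:rank}
Whenever a node $j$ completes the last round of a phase, its space for that phase is $\F^D$.
\end{theorem}

\begin{proof}
Let $X$ be this space, and suppose that $X\ne\F^D$. Call a packet $p$ of the phase \emph{crossing} if $a_p\in X$ but the space of its sender was not contained in $X$ when $p$ was issued. The vectors of earlier crossing packets span a subspace of $X$, which $a_p$ avoids by the issuing rule. So the vectors of crossing packets are independent, and there are fewer than $D$ crossing packets.

For $1\le r\le N$, let $A_r$ be the set of nodes that complete round $r$ at some time and whose space is contained in $X$ at that moment. Define $A_0$ in the same way for the moment of beginning round 1. Spaces only grow, so
\[
A_0\supseteq A_1\supseteq\dots\supseteq A_N\ni j .
\]
All these nodes are receivers. For at least $N-n$ rounds $r$ we have $A_{r-1}=A_r$. Fix such a round and call this set $A$. Let $i$ be the \emph{first} member of $A$ to complete round $r$, and let $Q$ be the set with which it does so.

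We claim that $1\le|Q\cap A|\le f$. The lower bound holds because $i\in Q\cap A$. For the upper bound there are two cases.
\begin{itemize}
\item The board did not commit before $i$ completed round $r$. Then at most $f$ nodes had resigned. Every member of $Q\cap A$ had already entered this generation as a receiver, so $|Q\cap A|\le f$.
\item The board committed earlier. Then $n-f$ nodes had completed round $r$ before $i$. None of them is in $A$, by the choice of $i$. So $|A|\le f$.
\end{itemize}

Consider a packet $p$ of round $r$ from $Q\setminus A$ to $Q\cap A$. It was acknowledged before $i$ completed the round, and hence before its recipient did. The recipient is in $A_r$, so $a_p\in X$. The sender began round $r$ and is not in $A_{r-1}$, so its space was not contained in $X$ when $p$ was issued. Thus $p$ is crossing.

Round $r$ therefore has at least $c(Q\setminus A,Q\cap A)\ge I^*$ crossing packets. In all there are at least $(N-n)I^*\ge D$, a contradiction.
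\end{proof}

\paragraph{Candidates.}
In each generation a fault-free node $j$ forms a \emph{candidate} array $y_j$. A source takes its input for that generation. A receiver decodes the blocks $b\in\{1,\dots,K\}^M$ in order, as follows.

It takes each packet $q$ of phase $b$ whose acknowledgment enlarged $W_j$. From the content received for $q$ it removes the mask, computed from its own earlier blocks. It declares the first $w$ bits of the result to be $\langle a_q,y_j^b\rangle$. These equations are independent, and by Theorem~\ref{thm:rank} they determine $y_j^b$ when $j$ completes the phase. Corrupted packets can change the solution, but they cannot prevent decoding.

When a packet $p$ of $j$ is issued, $j$ sends $\psi_p(y_j)$ on the link, labelled with $p$. A receiver can already compute this. It knows its earlier blocks, and $a_p$ is a combination of the vectors in its current equations. In a phase outside $\{1,\dots,K\}^M$, the first term of \eqref{eq:psi} is simply zero.

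Call a packet $q$ acknowledged by $j$ \emph{wrong for} an array $z$ if the content that $j$ received for it is not $\psi_q(z)$.

\begin{lemma}\label{lem:trace}
Let $j$ be a fault-free receiver in some generation, and let $z$ be any array. If $j$ sends a content other than $\psi_p(z)$ for a packet $p$, then before $p$ was issued, $j$ acknowledged a packet of this generation that is wrong for $z$. If $j$ finishes with $y_j\ne z$, it acknowledged such a packet before finishing.
\end{lemma}

\begin{proof}
Suppose that no packet acknowledged so far is wrong for $z$. By induction over the phases, the blocks that $j$ has decoded are those of $z$, and its current equations hold for $z$. Both statements follow.
\end{proof}

\subsection{Checking and Diagnosis}\label{sec:diag}

A node that receives a wrong packet cannot tell whether the sender lied or was itself misled. It therefore accuses the sender, and accepts no packets of later generations from it until the sender resigns or names an \emph{earlier} wrong packet. We first define the remaining posts and how the board reads them.

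\begin{enumerate}
\item \emph{Verdicts.} For each generation and each $i\ne j$, node $j$ may post one verdict on $i$, either \textsc{ok} or \textsc{complaint}. Over the whole execution, only the first $n^2+1$ complaints of $j$ about $i$ are valid. A generation is \emph{contested} once it has a valid complaint.

\item \emph{Certificates.} A set of $n-f$ nodes is a \emph{certificate} for a generation if each member has posted \textsc{ok} on every other member, and all these posts precede any valid complaint for that generation.

\item \emph{Publication.} If a contested generation has a certificate, its \emph{witnesses} are the members of its first certificate, with ties broken in a fixed way. Otherwise all nodes are witnesses. Each witness may post one array. The \emph{published value} is the first array to be posted by $f+1$ witnesses. If the first $2f+1$ witness posts contain no such array, it is the zero array.

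\item \emph{Leaving.} A post \textsc{leave}$(g)$ is valid only if its author has finished $g$. It carries one of three \emph{notes}:
\begin{itemize}
\item the empty note;
\item a resignation, allowed only if the author is a source;
\item an \emph{accusation}, which names a packet $q$ of generation $g$ that the author has acknowledged. It is allowed only if all the author's earlier accusations against the sender of $q$ have been answered.
\end{itemize}
The accusation is \emph{answered} when the sender of $q$ has a valid \textsc{leave}$(g)$ that is a resignation or names a packet acknowledged before $q$.
\end{enumerate}

A fault-free node $j$ sends packets as in Section~\ref{sec:diss}. It also takes each of the following steps when it becomes enabled, including in generations that it has already left.

\begin{description}
\item[Acknowledge.] Acknowledge a packet $p$ of generation $g$ from $i$ once the post would be valid, a content for $p$ has arrived from $i$, and all accusations by $j$ against $i$ in generations before $g$ are answered. Only the first content received for $p$ is used.

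\item[Check.] On finishing $g$, post $h(y_j)$. For each $i\ne j$, post verdicts on $i$ in increasing order of $g$. The verdict for $g$ waits until $j$ has finished $g$, has acknowledged all packets of $g$ from $i$, and sees the fingerprint of $i$ for $g$. It is \textsc{ok} if that fingerprint equals $h(y_j)$ and none of these packets is wrong for $y_j$. Otherwise it is \textsc{complaint}.

\item[Reveal.] As a witness of a contested generation, post the candidate if the generation has a certificate. Otherwise post the input for that generation.

\item[Leave.] After finishing $g$, wait until $j$ is in a certificate for $g$ or a value is published for $g$. \emph{Adopt} $z=y_j$ in the first case, and otherwise adopt the published value $z$. Then post \textsc{leave}$(g)$. If $y_j=z$, the note is empty. If not, a source resigns, and a receiver names the first packet of $g$ that it acknowledged and that is wrong for $z$. Such a packet exists by Lemma~\ref{lem:trace}.

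\item[Decide.] If the board aborts, decide $0^L$. If it commits, wait until a value has been adopted for every generation, and decide the first $L$ bits of their concatenation.
\end{description}

\begin{theorem}[Consistency and Validity]\label{thm:safe}
In every execution, all fault-free nodes that adopt a value for generation $g$ adopt the same value $z_g$. Consistency and validity hold in every execution.
\end{theorem}

\begin{proof}
A certificate has at least $n-2f\ge2$ fault-free members. So any two of them lie in a set $H_k$ that consists of fault-free members. The \textsc{ok} verdicts within $H_k$ give the hypotheses of Theorem~\ref{thm:check}, so the two candidates are equal. Two certificates share at least $n-2f\ge f+1$ nodes, one of which is fault-free. Hence all fault-free members of all certificates for $g$ have the same candidate.

If $g$ has a certificate, all fault-free witnesses post this candidate, and at most $f$ witnesses post anything else. So no other value can be published. If $g$ has no certificate, only its published value can be adopted. This proves the first statement. Consistency follows, since the board cannot both abort and commit.

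Suppose that all fault-free nodes have the same input, with generations $x_1,\dots,x_J$. Assume inductively that no fault-free node resigns in a generation before $g$. Then every fault-free candidate for $g$, and every array posted for $g$ by a fault-free witness, equals $x_g$. So only $x_g$ can be adopted, and no fault-free node resigns in $g$. Hence the board never aborts, and validity holds.
\end{proof}

Call a generation \emph{spoiled} if it has a valid \textsc{leave} with a nonempty note.

\begin{lemma}\label{lem:spoiled}
At most $n^2$ generations are spoiled.
\end{lemma}

\begin{proof}
A node resigns at most once, so at most $n$ generations contain a resignation. In any other spoiled generation, take the accusation whose named packet was acknowledged first. It is never answered.

Once $j$ has made an accusation against $i$ that is never answered, it can make no further valid accusation against $i$. So there are at most $n(n-1)$ such accusations in the whole execution.
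\end{proof}

\begin{theorem}[Termination]\label{thm:live}
With probability 1, every fault-free node decides.
\end{theorem}

\begin{proof}
Assume the event in part 2 of Lemma~\ref{lem:board}. If the board aborts, all fault-free nodes decide, so suppose that it does not. We prove the following by induction on $g$.
\begin{enumerate}
\item[(a)] Every fault-free node posts a valid \textsc{leave}$(g)$.
\item[(b)] Every accusation in $g$ by one fault-free node against another is eventually answered.
\item[(c)] All fault-free nodes post their verdicts for $g$ on one another. If one of these verdicts is a complaint, then $g$ is spoiled.
\end{enumerate}

For each fault-free $j$, fix a set $Q_j\ni j$ of $n-f$ fault-free nodes. By (a) for the earlier generations, all fault-free nodes enter $g$. By (b) for the earlier generations, every issued packet of $g$ between fault-free nodes is eventually acknowledged.

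So once all fault-free nodes have begun a round, each fault-free $j$ completes it, with $Q_j$ if not sooner. Thus they all finish $g$, post their fingerprints, and post their verdicts on one another.

Next, each fault-free node adopts a value. There are two cases.
\begin{itemize}
\item Generation $g$ is eventually contested. If it has a certificate, at least $f+1$ fault-free witnesses post the same array. If it has none, at least $2f+1$ witnesses post. Either way a value is published.
\item Generation $g$ is never contested. By (c) and Lemma~\ref{lem:spoiled}, a fault-free node has complained about any given fault-free node in at most $n^2$ earlier generations. A complaint between fault-free nodes in $g$ would therefore be valid. So all their verdicts on one another are \textsc{ok}, and each $Q_j$ is a certificate.
\end{itemize}
Each fault-free $j$ now posts \textsc{leave}$(g)$. If it names a packet $q$, then its earlier accusations against the sender of $q$ were answered before it acknowledged $q$. So the post is valid, which proves (a).

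Suppose that the sender $i$ of this packet $q$ is fault-free. Then $\psi_q(y_i)\ne\psi_q(z_g)$, so $y_i\ne z_g$. If $i$ is a source, it resigns. If $i$ is a receiver, then by Lemma~\ref{lem:trace} it acknowledged its first wrong packet before $q$ was issued, and it names that packet. In both cases the accusation is answered, which proves (b).

If one fault-free node complains about another, their candidates differ. One of the candidates is not $z_g$, so its holder leaves with a nonempty note. This proves (c).

Hence all fault-free nodes finish generation $J$ and adopt all $J$ values. The board commits, and they decide.
\end{proof}

\subsection{Throughput Analysis}\label{sec:rate}

There are at most $n(n-1)(n^2+1)\le n^4$ valid complaints. So at most $n^4$ generations are contested, however large $J$ is.

Give each node $n^4$ slots of $K^MDw+O(1)$ bits for its posts as a witness. Its other posts fit in $O(1)$ slots of $O(d)$ bits. By Lemma~\ref{lem:board}, the expected total charge for the board is at most $\kappa n^5K^MDw+O(d)$.

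Apart from the board, a fault-free node $i$ sends at most $J(K+1)^MNc_{ij}$ packets on link $(i,j)$. Each is charged $w+O(d)$ bits. Every link that is present has capacity at least 1, so
\[
t(L)\le J(K+1)^MNw+\kappa n^5K^MDw+O(d).
\]
Since $L=(1-o(1))JK^MDw$ and $D=(N-n)R$,
\[
\limsup_{L\to\infty}\frac{t(L)}{L}\le\frac1R\cdot\frac{N}{N-n}\Bigl(1+\frac1K\Bigr)^M+\frac{\kappa n^5}{J}.
\]
The right side tends to $1/R$ as $N$, $K$ and $J$ grow. With Theorems~\ref{thm:upI} and~\ref{thm:upU}, this proves that $C_0(G)=\min\{I^*,U^*\}$.

\section{Capacity with Vanishing Error}\label{sec:eps}

The algorithm used $U^*$ only to construct the masks and fingerprints. Take $R=I^*$, set all masks to zero, and check candidates by universal hashing, as in \cite{FH}.

Read an array as a polynomial of degree $O(d)$ over $GF(2^d)$. When node $i$ sees that both $i$ and $j$ have finished a generation, it draws a uniform $\alpha\in GF(2^d)$ and posts $(\alpha,y_i(\alpha))$ as its fingerprint for $j$. The verdict of $j$ is \textsc{ok} exactly when $y_j(\alpha)$ equals the posted value.

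If neither node has been corrupted when $\alpha$ is drawn, both candidates are already determined. Indeed, they depend only on the inputs, the prefix of the board seen by $i$, and the contents of packets acknowledged in that prefix. So different candidates pass the test with probability $O(d2^{-d})$. There are $O(1)$ tests. Hence, with probability $1-o(1)$, every verdict between fault-free nodes is \textsc{ok} exactly when their candidates are equal.

On that event the fault-free members of a certificate have equal candidates. The rest of the proof of Theorem~\ref{thm:safe}, and the proof of Theorem~\ref{thm:live}, apply unchanged. Theorem~\ref{thm:rank} and the bound of Section~\ref{sec:rate} hold whether or not a test fails. Thus $C_\varepsilon(G)\ge I^*$, which completes the proof of Theorem~\ref{thm:main}.

\section{Capacity of Reliable Broadcast}

In reliable broadcast only a sender $s$ has an input. Consistency is as before. Validity says that if $s$ is fault-free, no fault-free node decides a value other than its input. Termination is required if $s$ is fault-free or if some fault-free node decides. The two capacities are defined as for consensus. In particular, error-free algorithms may toss coins, and we make no claim that deterministic algorithms attain the same throughput. Let
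\[
I_s^*=\min\{\,c(Q\setminus A,A):\ |Q|=n-f,\ \emptyset\ne A\subseteq Q\setminus\{s\},\ \text{and}\ (s\in Q\text{ or }|A|\le f)\,\}.
\]

\begin{theorem}
In a well-connected network, asynchronous reliable broadcast from $s$ has error-free capacity $\min\{I_s^*,U^*\}$ and vanishing-error capacity $I_s^*$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} The proof of Theorem~\ref{thm:upU} applies if $T$ is chosen not to contain $s$.

Now let $Q$ and $A$ attain $I_s^*$, let $F=V\setminus Q$ be faulty, and give $s$ input $x$. If $s\in Q$, let $F$ be silent. Then the nodes of $A$ decide $x$ with probability at least $1-\delta_L$.

If $s\in F$, then $|A|\le f$. First let the nodes outside $A$ run the algorithm among themselves until no message between them is pending, with $F$ sending nothing to $A$. They behave as in an execution in which only $A$ is faulty and is silent. So this stage ends almost surely when $t(L)$ is finite, and the nodes of $Q\setminus A$ decide $x$ with probability at least $1-\delta_L$. Then let $F$ fall silent, and deliver the remaining messages. By termination and consistency, the nodes of $A$ decide $x$ with probability at least $1-2\delta_L$.

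In both cases $A$ hears from outside only on the links from $Q\setminus A$. With each link delivering in order, the last paragraph of the proof of Theorem~\ref{thm:upI} bounds the throughput by $I_s^*$.

\emph{Algorithm.} Use Sections~\ref{sec:alg} and~\ref{sec:eps} with $I_s^*$ in place of $I^*$, and make four changes.
\begin{enumerate}
\item Only $s$ is a source. There are no resignations, and so no abort.
\item The board commits when $n-f$ nodes have finished generation $J$ and every generation has a certificate or a published value. Until then, the set $Q$ in the completion rule must contain $s$.
\item A set without $s$ counts as a certificate only after the generation has a certificate that contains $s$.
\item If a contested generation has no certificate, $s$ is its only witness, and the array that $s$ posts is the published value.
\end{enumerate}
In the proof of Theorem~\ref{thm:rank} we always have $s\notin A$. Before the board commits we have $s\in Q$, and afterwards $|A|\le f$. So each round counted there has at least $I_s^*$ crossing packets, and the theorem holds.

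Consistency follows as before. If $s$ is fault-free, changes 3 and 4 make every adopted value equal to its input for that generation. So validity holds, and $s$ never needs to resign.

If $s$ is fault-free, the proof of Theorem~\ref{thm:live} applies with each $Q_j$ chosen to contain $s$. Suppose instead that $s$ is faulty and some fault-free node decides. Then the board has committed, so every $Q_j$ is allowed in the completion rule. A generation that is never contested already has a certificate, so change 3 does not exclude $Q_j$. A contested generation either has a published value or has a certificate, whose fault-free members will publish one. So that proof applies again.

The throughput analysis is unchanged.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ADH} I. Abraham, D. Dolev and J. Halpern. An almost-surely terminating polynomial protocol for asynchronous Byzantine agreement with optimal resilience. \emph{PODC}, 2008.

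\bibitem{AES} N. Alon, K. Efremenko and B. Sudakov. Testing equality in communication graphs. arXiv:1605.01658, 2016.

\bibitem{Awerbuch} B. Awerbuch. Complexity of network synchronization. \emph{J. ACM} 32, 1985.

\bibitem{BH} Z. Beerliov\'a-Trub\'{\i}niov\'a and M. Hirt. Efficient multi-party computation with dispute control. \emph{TCC}, 2006.

\bibitem{BKR} M. Ben-Or, B. Kelmer and T. Rabin. Asynchronous secure computations with optimal resilience. \emph{PODC}, 1994.

\bibitem{Bracha} G. Bracha. Asynchronous Byzantine agreement protocols. \emph{Information and Computation} 75, 1987.

\bibitem{Chen} J. Chen. COOL is optimal in error-free asynchronous Byzantine agreement. arXiv:2511.00263, 2025.

\bibitem{Dolev} D. Dolev. The Byzantine generals strike again. \emph{J. Algorithms} 3, 1982.

\bibitem{FLP} M. Fischer, N. Lynch and M. Paterson. Impossibility of distributed consensus with one faulty process. \emph{J. ACM} 32, 1985.

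\bibitem{FH} M. Fitzi and M. Hirt. Optimally efficient multi-valued Byzantine agreement. \emph{PODC}, 2006.

\bibitem{HKM} B. Haeupler, M. Kim and M. M\'edard. Optimality of network coding in packet networks. arXiv:1102.3569, 2011.

\bibitem{KTT} O. Kosut, L. Tong and D. Tse. Polytope codes against adversaries in networks. \emph{IEEE Trans. Inf. Theory} 60, 2014.

\bibitem{LYC} S.-Y. R. Li, R. Yeung and N. Cai. Linear network coding. \emph{IEEE Trans. Inf. Theory} 49, 2003.

\bibitem{LV11} G. Liang and N. Vaidya. Capacity of Byzantine consensus with capacity-limited point-to-point links. arXiv:1104.0043, 2011.

\bibitem{LVeq} G. Liang and N. Vaidya. Multiparty equality function computation in networks with point-to-point links. \emph{SIROCCO}, 2011. arXiv:1010.5497.

\bibitem{LV12} G. Liang and N. Vaidya. Byzantine broadcast in point-to-point networks using local linear coding. \emph{PODC}, 2012. arXiv:1106.1845.

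\bibitem{Locher} T. Locher. Byzantine reliable broadcast with low communication and time complexity. arXiv:2404.08070, 2024.

\bibitem{LS} T. Locher and V. Shoup. MiniCast: minimizing the communication complexity of reliable broadcast. \emph{EUROCRYPT}, 2025.

\bibitem{LSS} L. Lov\'asz, M. Saks and A. Schrijver. Orthogonal representations and connectivity of graphs. \emph{Linear Algebra Appl.} 114/115, 1989. Correction in vol.~313, 2000.

\bibitem{MEW} M. Mizrahi Erbes and R. Wattenhofer. Extending asynchronous Byzantine agreement with crusader agreement. arXiv:2502.02320, 2025.

\bibitem{Nayak} K. Nayak, L. Ren, E. Shi, N. Vaidya and Z. Xiang. Improved extension protocols for Byzantine broadcast and agreement. \emph{DISC}, 2020. arXiv:2002.11321.

\bibitem{VC} P. Vrana and M. Christandl. Entanglement distillation from Greenberger--Horne--Zeilinger shares. arXiv:1603.03964, 2016.

\bibitem{WM} F. Willems and E. van der Meulen. The discrete memoryless multiple-access channel with cribbing encoders. \emph{IEEE Trans. Inf. Theory} 31, 1985.

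\end{thebibliography}
\end{document}
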